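\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\iset}[1]{\mathcal{#1}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\form}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\np}{\textbf{NP}}

\newtheorem{prb}{Problem}
\newenvironment{problem}[1]{\begin{prb}\textup{\textbf{(#1)}}}{\end{prb}}

\begin{document}
\begin{frontmatter}

\title{Approximability of Maximal Frequency Queries on Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the maximal consistent frequency of an itemset remains intractable when each of the $K$ bits of the data is flipped independently with a fixed probability $\varepsilon$. Given the exact frequencies of all itemsets of size at most a fixed $k$ under the noisy distribution, the answer changes at $k=4$. For $k=2,3$ the multivariate Chebyshev bound is within a constant factor of the maximal frequency. For $k=2$ the factor is at most $8/\varepsilon$, and achieving a small enough multiple of $1/\varepsilon$ is \np-hard. For $k\geq4$ the same bound is within a factor $O(K^{k/2-1})$, and achieving $K^{\lfloor k/2\rfloor-1-\delta}$ is \np-hard for every $0<\delta<1$. The exponents match for every even $k$.
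\end{abstract}
\end{frontmatter}

\section{Introduction}
Take three events, each of probability $1/2$, such that any two occur together with probability $1/4$. How often can all three occur? The number of occurring events has mean $3/2$ and variance $3/4$, so the one-sided Chebyshev inequality gives the bound $1/4$. This is the right answer: let the third event say that the first two agree.

Now take two disjoint events, each of probability $1/3$. The same calculation bounds the probability that both occur by $1/9$, whereas the right answer is $0$. The inequality has missed a logical rule. If, however, each event is misrecorded with probability $\varepsilon$, then the rule is no longer exact, and the bound is off by a factor of order $1/\varepsilon$ only.

In general we know the frequencies of an antimonotonic family of itemsets, and we want the largest frequency that a query itemset can have. Tatti~\cite{tatti} proved that it is \np-hard even to decide whether this number is positive, so no approximation factor is achievable unless $\textbf{P}=\np$. His reduction depends on exact rules: the clause items are functions of the variable items. Measurement errors destroy such rules, and so does the deliberate bit flipping used in privacy-preserving itemset mining~\cite{rizvi}. How much of the hardness survives the noise?

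Let there be $K$ items, fix the noise rate $\varepsilon$ and a size $k$, and suppose that we know the exact frequencies of all itemsets of size at most $k$ under the noisy distribution. We prove the following, where $c>0$ is an absolute constant and $0<\delta<1$ is arbitrary.
\begin{center}
\begin{tabular}{lll}
\hline
Size & Factor achieved in polynomial time & \np-hard factor\\
\hline
$k=2$ & $8/\varepsilon$ & $c/\varepsilon$ \ (for $\varepsilon<c$)\\
$k=3$ & a constant depending on $\varepsilon$ & $c/\varepsilon$ \ (for $\varepsilon<c$)\\
$k\geq4$ & $O(K^{k/2-1})$ & $K^{\lfloor k/2\rfloor-1-\delta}$\\
\hline
\end{tabular}
\end{center}
Thus, unless $\textbf{P}=\np$, a constant factor is achievable exactly when $k\leq3$, and the best exponent is $k/2-1$ for every even $k$. For odd $k\geq5$ our exponents differ by $1/2$.

The algorithm is in every case the multivariate Chebyshev bound of Marshall and Olkin~\cite{marshall}, which reads only the items and the pairs. For $k=2$ we also show that its relative error tends to zero with the maximal frequency. For an arbitrary antimonotonic family of itemsets of size at most three, where pairs may be missing, we obtain the factor $O(\log K)$. Section~\ref{sec:related} compares these results with earlier ones.

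\section{Preliminaries}
We code presence by $1$ and absence by $-1$, so the sample space is $\Omega=\set{-1,1}^K$. An \emph{itemset} is a set of coordinates, and its \emph{frequency} is the probability that they all equal $1$. A family $\iset{F}$ of itemsets is \emph{antimonotonic} if it is closed under taking subsets. The frequencies $\theta$ of such a family determine the moments $\Ex\prod_{i\in G}x_i$ for $G\in\iset{F}$, and conversely. We assume that $\iset{F}$ contains all single items, since an unconstrained item can be set to $1$ and removed.

Let $0<\varepsilon<1/2$ and $\rho=1-2\varepsilon$. A random vector $x\in\Omega$ is \emph{$\varepsilon$-noisy} if it arises from an arbitrary random vector $x^\circ\in\Omega$ by flipping each bit independently with probability $\varepsilon$. Equivalently, there is a random vector $z\in[-\rho,\rho]^K$ such that, given $z$, the bits $x_i$ are independent with means $z_i$. (In one direction take $z=\rho x^\circ$. In the other draw the bits $x_i^\circ$ independently with means $z_i/\rho$.)

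\begin{problem}{NoisyMaxQuery}
The input is an antimonotonic family $\iset{F}$ of itemsets of size at most $k$, rational frequencies $\theta$ that are promised to be those of some $\varepsilon$-noisy vector $x$, and an itemset $B$. Find the largest frequency $f$ of $B$ among all distributions on $\Omega$ that satisfy $\theta$.
\end{problem}
This is the problem \textsc{MaxQuery} of~\cite{tatti} on a restricted set of inputs. The distribution of $x$ is not given, and the maximising distribution need not be noisy. Note that $f\geq\varepsilon^K>0$. To \emph{approximate within a factor $\Gamma$} is to output a number in $[f,\Gamma f]$. We write $X\lesssim Y$ if $X\leq cY$ for a positive constant $c$ depending only on $k$ and $\varepsilon$.

Let $\Phi=\set{v\in[-1,1]^K\mid v_i=1\text{ for }i\in B}$. By duality in Hailperin's linear program~\cite{hailperin}, there is a multilinear polynomial $Q$, whose monomials are members of $\iset{F}$, such that
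\[
Q\geq0\text{ on }[-1,1]^K,\qquad Q\geq1\text{ on }\Phi,\qquad \Ex Q(x)=f.
\]
Duality gives the inequalities at the vertices, and multilinearity extends them. We call $Q$ a \emph{certificate}.

Let $m=\Ex x$. Call a symmetric matrix $C$ \emph{admissible} if it agrees with the covariance matrix of $x$ on the diagonal and on the pairs in $\iset{F}$. Let $t$ be the least number such that
\begin{equation}
\begin{pmatrix}t&(v-m)^T\\ v-m&C\end{pmatrix}\succeq0
\label{eq:sdp}
\end{equation}
for some $v\in\Phi$ and some admissible $C$. The \emph{Chebyshev bound} is $U=1/(1+t)$.

The covariance matrix of $x$ is at least $(1-\rho^2)I$. If all pairs are known, then $t=\min_{v\in\Phi}(v-m)^TC^{-1}(v-m)$. This convex quadratic program is solvable exactly in polynomial time~\cite{kozlov}. In general we may restrict Eq.~\ref{eq:sdp} to $t\lesssim K$. The feasible region is then bounded and contains a ball of radius $K^{-O(1)}$ in the free coordinates, so the ellipsoid method~\cite{gls} approximates $U$ within any fixed factor above $1$ in polynomial time.

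It is useful to stop the noise part of the way. For $\rho<\gamma<1$, let $y\in\set{-\gamma,\gamma}^K$ have independent coordinates with means $z_i$, given $z$. We call $y$ the \emph{vector at level $\gamma$}. By multilinearity, $\Ex Q(y)=\Ex Q(z)=f$.

\begin{lem}
We have $f\leq U$. If $\iset{F}$ contains all pairs, then there is $v\in\Phi$ such that, for every affine function $A$ and the vector $y$ at any level $\gamma$,
\begin{equation}
U A(v)^2\leq\frac{1-\rho^2}{\gamma^2-\rho^2}\,\Ex A(y)^2.
\label{eq:affine}
\end{equation}
For $\gamma=1-\varepsilon$ the fraction is at most $4$.
\label{lem:cheb}
\end{lem}
\begin{pf}
Let $x'$ follow a maximising distribution, let $\chi$ indicate the event $x'\in\Phi$, and let $v$ be the mean of $x'$ given this event. The covariance matrix of $(\chi/f,x')$ has the form of Eq.~\ref{eq:sdp}, with $(1-f)/f$ in the corner. Hence $t\leq(1-f)/f$, that is, $f\leq U$.

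Now let $v$ be optimal in Eq.~\ref{eq:sdp} and write $A(w)=A(m)+b^T(w-m)$. Then $(b^T(v-m))^2\leq t\,b^TCb$, and the Cauchy--Schwarz inequality gives
\[
A(v)^2\leq(1+t)\pr{A(m)^2+b^TCb}=(1+t)\,\Ex A(x)^2.
\]
We have $\Ex A(x)^2=\Ex A(z)^2+\sum_ib_i^2(1-\Ex z_i^2)$, and the same formula holds for $y$ with $\gamma^2$ in place of $1$. Since $\Ex z_i^2\leq\rho^2$, Eq.~\ref{eq:affine} follows. For $\gamma=1-\varepsilon$ the fraction is $4(1-\varepsilon)/(2-3\varepsilon)\leq4$.
\end{pf}

\section{Chebyshev Bound is Nearly Tight for Noisy Pairs}
A quadratic certificate is non-negative only on the cube, so it need not be a sum of squares. We will see that inside the cube it nevertheless obeys an approximate Cauchy--Schwarz inequality.

\begin{thm}
Let $\iset{F}$ consist of all itemsets of size at most two, with $\varepsilon$-noisy frequencies. Then $f\leq U\leq8f/\varepsilon$. Moreover, $U-f\lesssim f^{5/4}$.
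\label{thr:pairs}
\end{thm}
\begin{pf}
Let $Q$ be a certificate and let $v$ be as in Lemma~\ref{lem:cheb}. Write $\hat w=(1,w)$, and let $\form{\cdot}{\cdot}$ be the symmetric bilinear form with $\form{\hat w}{\hat w}=Q(w)$. Its quadratic form is non-negative on the cone $\mathcal{C}=\set{(w_0,w)\mid\norm{w}_\infty\leq w_0}$. If $\norm{w}_\infty\leq1-\eta$ and $\norm{w'}_\infty\leq1$, then $\hat w-\lambda\hat w'\in\mathcal{C}$ for every real $\lambda\leq\eta/2$. Therefore
\begin{equation}
2\lambda\form{\hat w}{\hat w'}\leq Q(w)+\lambda^2Q(w')\qquad\text{for all }\lambda\leq\eta/2.
\label{eq:cone}
\end{equation}

Suppose that $w$ and $w'$ both have norm at most $1-\varepsilon$, and that $Q(w)\leq Q(w')$. Choose $\lambda=\pm(\varepsilon/2)\sqrt{Q(w)/Q(w')}$, or let $\lambda\to0$ from both sides if $Q(w)=0$. We get
\[
\abs{\form{\hat w}{\hat w'}}\leq\frac{2}{\varepsilon}\sqrt{Q(w)Q(w')}.
\]
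Let $y$ and $y'$ be independent vectors at level $1-\varepsilon$. Applying Eq.~\ref{eq:affine} to each argument of the form gives
\[
U^2\leq U^2\form{\hat v}{\hat v}^2\leq16\,\Ex\form{\hat y}{\hat y'}^2\leq64f^2/\varepsilon^2.
\]
This proves the first claim.

For the second claim put $\eta=f^{1/4}$. We may assume $\eta\leq\varepsilon/12$, since otherwise the claim follows from $U\leq1$. Divide $Q$ by $Q(v)$, so that $Q(v)=1$ and $\Ex Q(x)\leq f$. Let $A(w)=\form{\hat w}{\hat v}$, and let $y$ now be the vector at level $1-\eta$. We claim that always
\begin{equation}
(1-6\eta/\varepsilon)^2A(y)^2\leq Q(y).
\label{eq:square}
\end{equation}
If $A(y)\leq\eta/2$, this follows from Eq.~\ref{eq:cone} with $w=y$, $w'=v$ and $\lambda=A(y)$.

Suppose that $A(y)>\eta/2$. Pick $z_0\in[-\rho,\rho]^K$ with $Q(z_0)\leq f$. Eq.~\ref{eq:cone} with $\lambda=\sqrt f$ gives $A(z_0)\leq\sqrt f$, and with negative $\lambda$ it gives $-\form{\hat z_0}{\hat y}\leq\sqrt{fQ(y)}$. The vector $\hat z_0/\varepsilon-\hat y$ lies in $\mathcal{C}$, because $\rho/\varepsilon+1=1/\varepsilon-1$. Hence so does $\hat z_0/\varepsilon-\hat y+A(y)\hat v$. Expanding the quadratic form at this vector, and writing $\sigma=\sqrt f/\varepsilon$, we obtain
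\[
A(y)^2\leq\pr{\sqrt{Q(y)}+\sigma}^2+2\sigma A(y).
\]
Thus $A(y)\leq\sqrt{Q(y)}+3\sigma$. As $3\sigma=3\eta^2/\varepsilon\leq6\eta A(y)/\varepsilon$, Eq.~\ref{eq:square} follows.

Finally $A(v)=1$, and the fraction in Eq.~\ref{eq:affine} is $1+O(\eta)$ at level $1-\eta$. Eqs.~\ref{eq:affine} and~\ref{eq:square} give $U\leq(1+O(\eta))f$.
\end{pf}

\begin{exmp}
Add noise to the two disjoint events of the introduction, and query their conjunction. Then $f=(2\varepsilon-\varepsilon^2)/3$, while $U\to1/9$ as $\varepsilon\to0$. So the ratio $U/f$ can be of order $1/\varepsilon$.
\end{exmp}

\section{Noisy Query is Approximable for Larger Itemsets}
We next bound what larger itemsets can add to the pairs. Let $k\geq2$ and put
\[
d=\lfloor k/2\rfloor,\qquad
\Gamma=\begin{cases}1&\text{if }k\leq3,\\ K^{k/2-1}&\text{if }k\geq4.\end{cases}
\]
Thus $\Gamma=K^{d-1/2}$ for odd $k\geq5$, and $\Gamma=K^{d-1}$ otherwise. Our plan is to differentiate a certificate until an affine function remains, and then to apply Lemma~\ref{lem:cheb}. We begin by bounding the derivatives.

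\begin{lem}
Let $Q$ be multilinear, of degree at most $k$, and non-negative on $\Omega$. If $\norm{w}_\infty\leq1-\varepsilon$ and $\norm{h_1}_\infty,\ldots,\norm{h_j}_\infty\leq2$, then $\abs{\partial_{h_1}\cdots\partial_{h_j}Q(w)}\lesssim K^{j/2}Q(w)$.
\label{lem:deriv}
\end{lem}
\begin{pf}
Let $x'\in\Omega$ have independent bits with means $w_i$. Each bit takes each value with probability at least $\varepsilon/2$. For such bits, hypercontractivity~\cite[Chapter~10]{odonnell} states that every polynomial of degree at most $k$ satisfies $\Ex Q(x')^4\lesssim(\Ex Q(x')^2)^2$. H\"older's inequality then gives $\Ex Q(x')^2\lesssim(\Ex\abs{Q(x')})^2=Q(w)^2$.

Write $Q(w+h)=\sum_Gb_G\prod_{i\in G}h_i$. Then $\Ex Q(x')^2=\sum_Gb_G^2\prod_{i\in G}(1-w_i^2)$, so $\sum_Gb_G^2\lesssim Q(w)^2$. The derivative is at most $j!\,2^j\sum_{\abs{G}=j}\abs{b_G}$ in absolute value, and the Cauchy--Schwarz inequality finishes the proof.
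\end{pf}

For a polynomial $R$ of degree at most $k$ in one or two variables, let $\norm{R}$ be the largest absolute value of a coefficient. Let $0<a<1$ be a constant. We will use three elementary facts.
\begin{enumerate}
\item[(i)] The norm $\norm{R}$ is within constant factors of the supremum of $\abs{R}$ on any fixed non-degenerate box.
\item[(ii)] If $R\geq0$ on a box centred at the origin, then $0\leq R(h)\leq R(h)+R(-h)$ there. So the terms of even degree control $\norm{R}$.
\item[(iii)] If $\ell$ is univariate, of degree at most three, and non-negative on $[-a,1+a]$, then $\norm{\ell}\lesssim\ell(0)+\ell(1)$.
\end{enumerate}
For (iii), note that $\ell(0)+\ell(1)=0$ forces two double roots and hence $\ell=0$. So $\ell(0)+\ell(1)$ has a positive minimum on the compact set of such polynomials with $\norm{\ell}=1$. This fact is what separates triples from larger itemsets.

The next lemma will be applied to the plane through two data points and a point of $\Phi$.

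\begin{lem}
Let $R(r,s)$ have degree at most $k$ and be non-negative on $[-a,1+a]\times[-a,a]$. Let $q\geq0$, and suppose that for every $j\geq0$ the partial derivatives of order $j$ at $(0,0)$ and $(1,0)$ have absolute value $\lesssim K^{j/2}q$. Let $P=\norm{R(0,\cdot)}$, and let $\alpha$ be the coefficient of $rs^{2d-1}$ in $R$. Then $\alpha^2\lesssim P\,\Gamma q$.
\label{lem:plane}
\end{lem}
\begin{pf}
Write $R=\sum_jc_j(r)s^j$, $S=\norm{R}$ and $\Lambda=\Gamma q$. We may assume $S>0$. We prove
\begin{equation}
S\lesssim P+\Lambda,\qquad\alpha^2\lesssim PS,\qquad\alpha^2\lesssim\Lambda S.
\label{eq:three}
\end{equation}
Together these give $\alpha^2\lesssim\min(P,\Lambda)(P+\Lambda)\leq2P\Lambda$.

\emph{First inequality.} Let $N(R)$ be $P$ plus the largest absolute value of a derivative of order at most $2d-2$ at the two points. By assumption $N(R)\lesssim P+\Lambda$. By the compactness argument used for (iii), it suffices to show that a polynomial of degree at most $2d+1$ that is non-negative on the box and has $N(R)=0$ is zero.

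At each of the two points the Taylor term of degree $2d-1$ of such a polynomial is odd and non-negative, so it vanishes too. Thus $c_j$ has roots of multiplicity at least $2d-j$ at both $0$ and $1$. Since $\deg c_j\leq2d+1-j$, we get $c_j=0$ for $j\leq2d-2$. Non-negativity near $s=0$ now gives $c_{2d-1}=0$ and $c_{2d}\geq0$ on $[-a,1+a]$. The function $c_{2d}$ is affine, $c_{2d+1}$ is constant, and both vanish at $0$ because $P=0$. Hence both are zero.

\emph{Second inequality.} For $\abs{s}\leq a$ and $0<\tau\leq a$, the inequalities $R(\pm\tau,s)\geq0$ give $\tau\abs{\partial_rR(0,s)}\lesssim P+S\tau^2$. Take $\tau=a\sqrt{P/S}$, or let $\tau\to0$ if $P=0$. Then $\abs{\partial_rR(0,s)}\lesssim\sqrt{PS}$. As $\alpha$ is a coefficient of $\partial_rR(0,\cdot)$, the inequality follows from (i).

\emph{Third inequality.} Let $\kappa=K^d/\Gamma$. Let $\mathcal{I}=\set{0,1}$ if $k$ is even, and $\mathcal{I}=[0,1]$ if $k$ is odd. We claim that
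\begin{equation}
\abs{c_{2i}(r)}\lesssim K^dq\,\kappa^{i-d}\qquad\text{for }r\in\mathcal{I}\text{ and }0\leq i<d.
\label{eq:even}
\end{equation}
For even $k$ we have $\kappa=K$, and this is part of the assumption. For $k=3$ it is (iii) applied to $c_0$. For odd $k\geq5$ we have $\kappa=\sqrt K$. The degree of $c_{2i}$ is at most $2(d-i)+1$, so Hermite interpolation recovers it from its derivatives of order at most $d-i$ at $0$ and $1$. Up to constants, these are derivatives of $R$ of order at most $d+i$. Hence $\norm{c_{2i}}\lesssim K^{(d+i)/2}q$, which gives Eq.~\ref{eq:even}.

By (ii) we have $S\lesssim K^dq$, so $X=K^dq/S$ satisfies $1\lesssim X$. Put $\tau=\sqrt{\Lambda/S}=\sqrt{X/\kappa}$. We must show $\abs{\alpha}\lesssim S\tau$. This is clear if $\tau>a$, so let $\tau\leq a$. For $r\in\mathcal{I}$ and $i<d$, Eq.~\ref{eq:even} gives
\[
\abs{c_{2i}(r)}\lesssim SX\kappa^{i-d}\lesssim S(X/\kappa)^{d-i}=S\tau^{2d-2i},
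\]
and $\abs{c_{2d}(r)}\lesssim S$ holds trivially. So for $\abs{s}\leq\tau$ we have
\[
0\leq R(r,s)\leq R(r,s)+R(r,-s)\lesssim S\tau^{2d}.
\]
Applying (i) to $s\mapsto R(r,\tau s)$ yields $\abs{c_{2d-1}(r)}\lesssim S\tau$ for $r\in\mathcal{I}$. The degree of $c_{2d-1}$ is at most one for even $k$ and at most two for odd $k$. In both cases its values on $\mathcal{I}$ control its coefficients, one of which is $\alpha$.
\end{pf}

\begin{thm}
Let $\iset{F}$ be an antimonotonic family of itemsets of size at most $k$ that contains all pairs, with $\varepsilon$-noisy frequencies. Then $f\leq U\lesssim\Gamma f$.
\label{thr:general}
\end{thm}
\begin{pf}
Let $Q$ be a certificate, let $v$ be as in Lemma~\ref{lem:cheb}, and let $y$ be the vector at level $1-\varepsilon$. Fix a value $y_0$ of $y$ with $Q(y_0)\leq f$. Put $u=v-y_0$ and $a=\varepsilon/4$. For $w\in\mathbb{R}^K$ define
\[
R_w(r,s)=Q\pr{y_0+r(w-y_0)+su},
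\]
and let $A(w)$ be the coefficient of $rs^{2d-1}$ in $R_w$. The function $A$ is affine. The polynomial $\ell(s)=R_w(0,s)=\sum_j\ell_js^j$ does not depend on $w$. Let $P=\norm{\ell}$. Since $\ell(1)=Q(v)\geq1$, we have $1\lesssim P$. Since $R_v(r,s)=\ell(r+s)$, we have $A(v)=2d\,\ell_{2d}$.

The polynomial $\ell$ is non-negative on $[-a,a]$, so (ii) and Lemma~\ref{lem:deriv} give $P\lesssim\abs{\ell_{2d}}+K^{d-1}f$. If the second term is the larger one, then $U\leq1\lesssim K^{d-1}f\leq\Gamma f$ and we are done. Otherwise $P\lesssim\abs{A(v)}$.

For $(r,s)\in[-a,1+a]\times[-a,a]$, the point $y_0+r(y-y_0)+su$ has coordinates of absolute value at most $1-\varepsilon+4a=1$. So $R_y$ is non-negative on this box. By Lemma~\ref{lem:deriv} it satisfies the assumptions of Lemma~\ref{lem:plane} with $q=Q(y_0)+Q(y)$. Taking expectations gives $\Ex A(y)^2\lesssim P\,\Gamma f$. Now Eq.~\ref{eq:affine} yields $UP^2\lesssim P\,\Gamma f$, and the theorem follows from $1\lesssim P$.
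\end{pf}

In particular, once all pairs of noisy data are known, the frequencies of all triples together can lower the maximal frequency of a query by a constant factor at most.

For $k\leq3$ we can also handle missing pairs. We use the following theorem of Charikar and Wirth~\cite{charikar}: if $W$ is a symmetric $K\times K$ matrix with zero diagonal, and $Y\succeq0$ has diagonal entries at most $1$, then $\operatorname{tr}(WY)\leq O(\log2K)\max_{h\in\Omega}h^TWh$.

\begin{thm}
Let $\iset{F}$ be any antimonotonic family of itemsets of size at most three, with $\varepsilon$-noisy frequencies. Then $f\leq U\lesssim f\log2K$.
\label{thr:sparse}
\end{thm}
\begin{pf}
Expand a certificate as $Q(m+h)=Q(m)+b^Th+h^TWh+Q_3(h)$, where $W$ is symmetric and $Q_3$ is a cubic form. The matrix $W$ has zero diagonal, and by antimonotonicity it is supported on the pairs in $\iset{F}$. Hence $\mu_2=\Ex(z-m)^TW(z-m)$ equals $\operatorname{tr}(WC)$ for every admissible $C$. Let $\mu_3=\Ex Q_3(z-m)$.

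By (iii), the value of $Q$ on a segment with endpoints $w,w'\in[-\rho,\rho]^K$ is $\lesssim Q(w)+Q(w')$. Let $\bar z_j$ be the average of $j$ independent copies of $z$. Using the segment bound at most twice, we get
\[
0\leq\Ex Q(\bar z_j)=Q(m)+\mu_2/j+\mu_3/j^2\lesssim f\qquad\text{for }j=1,2,3.
\]
These three linear forms are independent, so $Q(m)\lesssim f$ and $\abs{\mu_2}\lesssim f$.

For $h\in\Omega$, the inequality $Q(m+\varepsilon h)+Q(m-\varepsilon h)\geq0$ gives $-h^TWh\lesssim f$. Let $v$ and $C$ be optimal in Eq.~\ref{eq:sdp}, and put $u=v-m$. The matrix $Y=C-Uuu^T$ is positive semidefinite and has diagonal entries at most $1$. The Charikar--Wirth theorem for $-W$ gives
\[
U\,u^TWu=\mu_2-\operatorname{tr}(WY)\lesssim f\log2K.
\]
Finally, $s\mapsto Q(m+su)$ is non-negative on $[-\varepsilon,\varepsilon]$, so (i) and (ii) give $1\leq Q(v)\lesssim Q(m)+\max(u^TWu,0)$. Multiplying by $U\leq1$ completes the proof.
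\end{pf}

\section{Better Approximation is NP-hard}
Noise destroys exact rules between single items, but the average of a large block of items can still carry an almost exact real number. Itemsets of size four are able to enforce quadratic rules between such averages. To reach the exponent $d-1$ we use products of $d$ averages, in which all factors but one are pure noise.

\begin{thm}
Fix $k\geq4$, $0<\varepsilon<1/2$ and $0<\delta<1$. It is \np-hard to approximate \textsc{NoisyMaxQuery} within a factor $K^{\lfloor k/2\rfloor-1-\delta}$, even when $\iset{F}$ consists of all itemsets of size at most $k$.
\label{thr:hard}
\end{thm}
\begin{pf}
Take a \textsc{3SAT} formula with $n$ variables and no empty clause, and put $D=3(d-1)$. A \emph{cell} $T$ is an assignment of truth values to a set of $\abs{T}\leq D$ variables, called its domain. The empty cell $\emptyset$ is included. A cell is \emph{bad} if it makes all literals of some clause false. For a full assignment $\xi$, let $\chi_T(\xi)$ be $1$ if $\xi$ extends $T$, and $0$ otherwise.

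\emph{The instance.} For each cell we create a block of $L$ items, so $K\lesssim n^DL$. The query $B$ is the union of the blocks of the empty cell and of the bad cells.

Fix distinct rationals $s_0,\ldots,s_k$ in $[-\rho,\rho]$. Draw $s$ uniformly from them, and independently draw a uniform assignment $\xi$. Given $s$ and $\xi$, the items are independent. An item in the block of $T$ has mean $s(1-\chi_T(\xi))$ if $T$ is bad, and mean $s\chi_T(\xi)$ otherwise. The resulting vector $x$ is $\varepsilon$-noisy, and we let $\theta$ be its frequencies. Each frequency depends only on the first $k$ moments of $s$ and on the joint distribution of at most $kD$ bits of $\xi$. In particular, $\theta$ is computable in time polynomial in $K$.

\emph{Satisfiable formulas.} We change the distributions of $s$ and $\xi$ without changing $\theta$. By Lagrange interpolation there are numbers $\lambda_j$ with $g(1)=\sum_j\lambda_jg(s_j)$ for all polynomials $g$ of degree at most $k$. Give $s=1$ the probability $\beta$, and give $s=s_j$ the probability $1/(k+1)-\beta\lambda_j$. For a small constant $\beta>0$ this is a distribution with the same first $k$ moments.

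Next, evaluate a uniformly random polynomial of degree less than $kD$ at $n$ distinct points of a field of characteristic two and size at most $2n$. Keep one bit of each value, and add a satisfying assignment modulo $2$. Any $kD$ bits of the resulting $\xi$ are uniform, and $\xi$ is satisfying with probability at least $(2n)^{-kD}$. When $s=1$ and $\xi$ is satisfying, every item of $B$ equals $1$. Hence
\begin{equation}
f\geq\beta(2n)^{-kD}.
\label{eq:yes}
\end{equation}

\emph{Unsatisfiable formulas.} Let $\bar x_T$ be the average of the block of $T$. Put $Z_T=\bar x_\emptyset-\bar x_T$ if $T$ is bad, and $Z_T=\bar x_T$ otherwise. Define
\[
Q=\sum\pr{Z_T-Z_{T'}-Z_{T''}}^{2d}+\sum\pr{Z_{T_1}\cdots Z_{T_d}}^2.
\]
The first sum ranges over cells $T$ with $\abs{T}<D$ and variables outside the domain of $T$. Here $T'$ and $T''$ are the two extensions of $T$ to that variable. The second sum ranges over sets of $d$ distinct cells with a common domain. There are $\lesssim n^D$ terms.

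Given $s$ and $\xi$, we have $Z_T=s\chi_T(\xi)+e_T$, where $e_T$ is a centred block average or a difference of two such averages. Its conditional moments satisfy $\Ex e_T^{2j}\lesssim L^{-j}$ for $j\leq d$. Since $\chi_T=\chi_{T'}+\chi_{T''}$, each term of the first sum has expectation $\lesssim L^{-d}$. In a term of the second sum, $\xi$ extends at most one of the cells. So $d-1$ of the factors equal their errors $e_T$, and the remaining one has absolute value at most $2$. By H\"older's inequality the term has expectation $\lesssim L^{1-d}$. Therefore $\Ex Q(x)\lesssim n^DL^{1-d}$. As $\deg Q\leq k$, the expectation is the same for every distribution satisfying $\theta$.

We claim that $Q\geq4^{-2dD}$ whenever all items of $B$ equal $1$. Suppose not, and fix a counterexample. Call a cell $T$ \emph{heavy} if $\abs{Z_T}\geq4^{-\abs{T}}$. The empty cell is heavy since $Z_\emptyset=1$, and a bad cell is not since it has $Z_T=0$. The second sum shows that no domain carries $d$ heavy cells. The first sum shows that $\abs{Z_T-Z_{T'}-Z_{T''}}<4^{-D}$. So if neither $T'$ nor $T''$ is heavy, then $\abs{Z_T}<3\cdot4^{-\abs{T}-1}$ and $T$ is not heavy either. It follows that a heavy cell has a heavy extension to every domain of size at most $D$ that contains its own.

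Start with the empty domain $V$. As long as adding at most three variables to $V$ increases the number of heavy cells on it, add them. This number starts at $1$ and stays below $d$, so we stop with $\abs{V}\leq3(d-2)=D-3$. Fix a heavy cell $T$ on $V$. It has \emph{exactly one} heavy extension to each domain obtained by adding at most three variables.

Define $\xi$ to agree with $T$ on $V$, and at each variable $i\notin V$ to agree with the heavy extension of $T$ to $V\cup\set{i}$. Take a clause, and let $T^*$ be the heavy extension of $T$ to $V$ together with the variables of the clause. For each variable $i$ of the clause, the heavy extension to $V\cup\set{i}$ extends further to a heavy cell on the domain of $T^*$, and by uniqueness that cell is $T^*$. Hence $\xi$ extends $T^*$. As $T^*$ is not bad, $\xi$ satisfies the clause. The clause was arbitrary, so the formula is satisfiable, a contradiction.

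The claim and Markov's inequality give
\begin{equation}
f\lesssim n^DL^{1-d}.
\label{eq:no}
\end{equation}
Take $L=n^p$ for a fixed integer $p>(k+d)D/\delta$. The ratio between the bounds in Eqs.~\ref{eq:yes} and~\ref{eq:no} is of order $n^{p(d-1)-(k+1)D}$. Since $K\lesssim n^{p+D}$, it exceeds $K^{d-1-\delta}$ for large $n$.
\end{pf}

It remains to show that the factor $8/\varepsilon$ in Theorem~\ref{thr:pairs} has the best possible order among all efficient algorithms. We use H\aa stad's theorem~\cite{hastad}, which implies the following. For formulas with three distinct variables in each clause, it is \np-hard to distinguish satisfiable ones from those in which every assignment falsifies at least a tenth of the clauses.

\begin{thm}
For every $k\geq2$ there is $c>0$ such that, for every fixed rational $0<\varepsilon<c$, it is \np-hard to approximate \textsc{NoisyMaxQuery} within a factor $c/\varepsilon$. This holds even when $\iset{F}$ consists of all itemsets of size at most $k$, and $\abs{B}$ is the least odd number $J>k$.
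\label{thr:eps}
\end{thm}
\begin{pf}
In this proof items take the values $0$ and $1$, and constants depend only on $k$. Take a formula as above, in which the variables $\xi_1,\ldots,\xi_n$ all occur, and add a flag $\xi_0$. Call $\xi$ \emph{legal} if $\xi_0=0$ or if $\xi$ satisfies the formula.

\emph{The items.} Working over the two-element field, write each $\xi_i$ as a sum of $J$ bits, called its \emph{shares}. For a clause $e$, the indicator of ``$\xi_0=1$ and $e$ is false'' is a product of four factors of the form $\xi_i$ or $\xi_i+1$. Absorb each constant into the first share and expand. The indicator becomes a sum of $J^4$ terms $g_{e,1},\ldots,g_{e,J^4}$, each depending on one share of each of the four variables.

Give the clause a matrix of bits with $J^4$ rows and $J$ columns. Each row and column has a \emph{check}: row $j$ must sum to $g_{e,j}$, and each column must sum to $0$. A non-empty binary matrix with prescribed row and column sums exists exactly when the two totals agree. So the checks of $e$ can all be passed exactly when $\sum_jg_{e,j}=0$.

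The items are the shares, the matrix entries, and an indicator $I_\sigma$ for each check and each passing assignment $\sigma$ of the bits that it reads. The query $B$ consists of the shares of $\xi_0$. For legal $\xi$ define a distribution $p_\xi$ as follows. Draw the shares uniformly subject to their sums, draw the matrices independently and uniformly subject to their checks, and set the indicators accordingly.

\emph{Any $k$ items have the same distribution under every $p_\xi$.} Each item is a function of the bits read by one check, so consider $k$ checks. They read fewer than $J$ shares of each variable, and these shares are therefore uniform. In each matrix they leave out at least one row and one column. Take any filling of the chosen rows and columns that passes their checks. The row and column sums required of the remaining submatrix have equal totals, because $\sum_jg_{e,j}=0$. So the filling extends to one that passes all checks, and by linearity the number of extensions is always the same. Thus, given all shares, the entries read by the $k$ checks are uniform subject to these checks alone. This description does not involve $\xi$.

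Let $\theta$ be the frequencies obtained by adding noise to $p_0$, where $0$ is the all-zero assignment. By the above, each frequency can be computed by enumerating a constant number of bits, and adding noise to any other $p_\xi$ gives the same $\theta$.

\emph{The gap.} If the formula is satisfiable, choose a legal $\xi$ with $\xi_0=1$. Since $J$ is odd, we get $f\geq2^{1-J}(1-\varepsilon)^J\geq4^{-J}$.

For the other case, give each check the integer-valued penalty
\[
\Bigl(1-\sum_\sigma I_\sigma\Bigr)^2+\sum_\sigma\sum_bI_\sigma\abs{b-\sigma_b},
\]
where $b$ ranges over the bits read by the check. As $\abs{b-\sigma_b}$ is either $b$ or $1-b$, this is a quadratic polynomial in the items, and $\theta$ determines its expectation. The penalty is non-negative, and it is at least $1$ if the check fails. It vanishes under $p_0$, is bounded, and involves a constant number of items. Its expectation after the noise is therefore $O(\varepsilon)$.

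Suppose that every assignment falsifies a tenth of the $M$ clauses. If all items of $B$ equal $1$, then the shares encode $\xi_0=1$, and each falsified clause has a failed check. The total penalty is then at least $M/10$, while its expectation is $O(\varepsilon M)$. Hence $f=O(\varepsilon)$.
\end{pf}

\section{Connections to Related Work}
\label{sec:related}
The linear program for bounds of this kind is due to Hailperin~\cite{hailperin}, and hardness for consistent frequencies of antimonotonic families is due to Tatti~\cite{tatti}. Kaski, Mannila and Mohapatra~\cite{kaski} recently proved that both ends of the interval for a union are \np-hard to compute from consistent probabilities of sets of size at most two. After complementing the items, their minimum union problem is a maximal frequency query. Their reduction for it uses pairs of probability zero, so it does not apply to noisy data. Without noise, the construction of Theorem~\ref{thr:eps} shows that $f=0$ is \np-hard to distinguish from $f\geq1/4$, even when all pairs are known and the query has three items. The noise assumption in Theorem~\ref{thr:pairs} is thus essential.

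The inequality $f\leq U$ is classical. Marshall and Olkin~\cite{marshall} proved the underlying bound for convex sets and showed that it is sharp for distributions on $\mathbb{R}^K$. Bertsimas and Popescu~\cite{bertsimas} studied such bounds through semidefinite programming. They proved that exact bounds are \np-hard from four moments on $\mathbb{R}^K$, and already from two moments on the non-negative orthant. What is new here is the reverse inequality for binary data, together with the approximation thresholds.

The closest reverse inequality that we know is that of Peled, Yadin and Yehudayoff~\cite{peled}. For $k$-wise independent bits with a common mean, they compare dual polynomials with those of a continuous moment problem in one variable. For fixed $k$ and mean, they find that the maximal probability of all bits being $1$ is $\Theta(K^{-\lfloor k/2\rfloor})$. We also argue on the dual side, but the data before the noise may have arbitrary dependencies, so there is no symmetry that reduces the problem to one variable.

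Our reductions borrow several ideas. Generating the frequencies from a uniformly random truth assignment comes from~\cite{tatti}. The stabilisation of the number of heavy cells resembles flat extension of moment matrices~\cite{curto} and the combinatorial gap theorem of Barto and Kozik~\cite{barto}. Hiding a computation from any few observed bits by additive shares is the idea of private circuits~\cite{ishai}, and Broadbent and Grilo~\cite{broadbent} used locally simulatable proofs to show hardness of a quantum marginal problem.

\section{Conclusions}
A fixed amount of noise changes the maximal frequency query from an inapproximable problem into one with a threshold at itemsets of size four. When all itemsets up to size $k$ are known, the Chebyshev bound is within a constant factor for $k=2,3$. Unless $\textbf{P}=\np$, it has the best dependence on the noise for $k=2$ and the best exponent of $K$ for every even $k$.

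Several questions remain. For odd $k\geq5$ we have only placed the best exponent between $(k-3)/2$ and $(k-2)/2$. We do not know the best dependence on $\varepsilon$ for triples, or whether the logarithm in Theorem~\ref{thr:sparse} is needed. Finally, we have assumed exact frequencies of the noisy distribution, and it would be useful to know how large a finite sample must be for the same guarantees to hold.

\end{document}
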